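# Weak Gaussian Interference Channel with a Half-Duplex Out-of-Band Relay: Sum-Capacity for a Strong Relay with Equal Outgoing Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Gaussian interference channel (IC) with cross gains in $[0,1)$ and arbitrary powers is aided by a half-duplex relay in an orthogonal band. For equal relay-to-destination gains, the sum-capacity is found in closed form whenever the capacities of the relay's multiple access and broadcast phases exceed explicit finite thresholds. The relay attains it by broadcasting one compressed description of a weighted difference of the two IC codewords. The converse rests on a new extremal inequality. For the same equal gains, if both sources reach the relay and the broadcast phase is a strict bottleneck of positive capacity, an explicit inequality is shown to be necessary and sufficient for the sum-rate optimality of separable coding. This inequality is more restrictive than the classical noisy-interference condition. Interference that is best ignored on the IC alone can therefore be worth forwarding.

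## I. Introduction

Two links that interfere in one band may be helped by a relay that they reach through a second radio interface. Sahin, Simeone and Erkip [1], [2] model this system as an IC in parallel with an out-of-band relay channel (OBRC), and call it the IC-OBR. They ask when the two channels can be operated separately, and when the relay should forward interference instead. The sum-capacity results of [1] need either one strong cross gain or unbounded relay gains. Here we consider finite relay gains and two weak cross gains. If the destinations do best by ignoring the interference, does this remain true once the relay is added? If not, exactly how much can be gained?

Two bodies of work bear on these questions. The first concerns *relays shared by interfering links*. When the four relay links are mutually orthogonal and the outgoing ones are the bottleneck, separable coding is optimal for every IC [2, Prop. 3]. For the half-duplex model, Tian and Yener [3] determine the capacity of the fully symmetric channel to within 1.15 bits, and show that joint coding helps at high signal-to-noise ratio. Relays that listen in band and send one description to both destinations are studied, up to constant gaps, in [4], [5]. An exact weak-interference result for an in-band relay of unlimited power is given in [6].

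The second concerns *the weak IC alone*. Treating interference as noise (TIN) is sum-rate optimal in the noisy-interference regime [7]–[9], which Tan and Jafar [10] recently enlarged. Such results do not carry over automatically to the IC-OBR, since parallel interference channels need not be separable [11].

In this paper, we derive a closed-form sum-rate bound for all cross gains in $[0,1)$. We show that it is attained when the relay is strong enough and has equal gains to the two destinations. For such equal gains, we also settle separability in the relay-to-destination bottleneck regime. Neither result requires knowing the sum-capacity of the IC alone.

## II. System Model

We use the model of [1], writing $\alpha=a_{21}$ and $\beta=a_{12}$ for its cross gains. Source $S_i$ has a message $W_i$ for destination $D_i$, and the two messages are independent and uniform. In each of $n$ uses of the IC,
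$$Y_1=X_1+\alpha X_2+Z_1,\qquad Y_2=\beta X_1+X_2+Z_2. \tag{1}$$
The OBRC consists of $\eta_{MAC}n$ uses of a multiple access channel (MAC), followed by $\eta_{BC}n$ uses of a broadcast channel (BC):
$$Y_R=b_1X_{1R}+b_2X_{2R}+Z_R,\qquad Y_{Ri}=c_iX_R+Z_{Ri}. \tag{2}$$
All noises are independent, white and standard Gaussian. The inputs have average powers at most $P_i>0$, $P_{iR}$ and $P_R$, each per use of the channel on which it is sent.

The source codewords are functions of the messages, and the relay codeword is a function of the block $Y_R$. Destination $D_i$ decodes from the blocks $Y_i$ and $Y_{Ri}$. We label the users so that $c_1\ge c_2\ge0$. The bandwidths are fixed, except in Sec. VI.

Rates are in nats per use of the IC, and $\mathcal C(x)=\frac12\ln(1+x)$. Define
$$C_{iR}=\eta_{MAC}\mathcal C(b_i^2P_{iR}),\quad C_{MAC}=\eta_{MAC}\mathcal C(b_1^2P_{1R}+b_2^2P_{2R}),\quad C_{BC}=\eta_{BC}\mathcal C(c_1^2P_R). \tag{3}$$
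Let $C_\Sigma$ and $C_{IC}$ be the sum-capacities of the IC-OBR and of the IC alone. Coding is *separable* if each message is split into two independent parts, one encoded for the IC and the other for the OBRC. Its sum-rate is at most $C_{IC}+\min\{C_{MAC},C_{BC}\}$.

## III. Scenario and Achievable Strategies

**Throughout the paper we assume $0\le\alpha,\beta<1$.** With Gaussian codebooks, TIN achieves
$$R_1^T=\mathcal C\Big(\frac{P_1}{1+\alpha^2P_2}\Big),\qquad R_2^T=\mathcal C\Big(\frac{P_2}{1+\beta^2P_1}\Big),\qquad R_{TIN}=R_1^T+R_2^T. \tag{4}$$
Let
$$\sigma_1=\sqrt{1+P_1+\alpha^2P_2},\quad \sigma_2=\sqrt{1+\beta^2P_1+P_2},\quad m=\sigma_1\sigma_2+\beta P_1+\alpha P_2. \tag{5}$$
The results depend on whether $\alpha+\beta+\alpha\beta m\le1$, that is, on whether
$$\alpha(1+\beta^2P_1)+\beta(1+\alpha^2P_2)+\alpha\beta\sigma_1\sigma_2\le1. \tag{6}$$
If (6) holds, set $C^*=R_{TIN}$ and $r^*=0$. Otherwise, set
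$$C^*=\ln\frac{(1-\alpha\beta)(1+m)}{(1-\beta)(1+\alpha m)/\sigma_1+(1-\alpha)(1+\beta m)/\sigma_2}, \tag{7}$$
$$r^*=\frac12\ln\frac{(1+\alpha m)(1+\beta m)}{\alpha+\beta+(1+\alpha\beta)m}. \tag{8}$$

In our strategy, $S_i$ sends a message $W_{ip}$ on the IC with a Gaussian codebook, and an independent message $W_{iR}$ through the relay. When (6) fails, it also sends $W_{ip}$ to the relay. The relay rebuilds both IC codewords and forms
$$T=v_1X_1+v_2X_2,\qquad v_1=\frac{\sigma_1+\alpha\sigma_2}{P_1},\quad v_2=-\frac{\sigma_2+\beta\sigma_1}{P_2}. \tag{9}$$
It broadcasts a Wyner–Ziv description of $T$ at rate $r^*$, and uses the rest of the BC for $W_{1R}$ and $W_{2R}$. Neither destination decodes the interfering codeword.

Serving two destinations with one description is the idea of [4]. There the mixture is fixed by the channel, whereas here the relay chooses it. The weights (9) leave both destinations with the same uncertainty about $T$, so no rate is wasted on either of them.

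## IV. Outer Bounds

**Proposition 1 (Outer bound).** For $0\le\alpha,\beta<1$ and arbitrary OBRC parameters,
$$C_\Sigma\le C^*+\min\{C_{MAC},C_{BC}\}. \tag{10}$$

*Proof:* Appendices A–C.

The difficulty is that the two IC codewords become dependent once the relay signal is given. We bound the sum-rate by a signed combination of five mutual informations. We then move the five underlying Gaussian channels to one common channel, along paths on which the combination, suitably normalized, cannot decrease. Monotone paths are an established tool for Gaussian extremal problems [14], [15], and an incremental path is used for the IC in [10]. The new ingredients are the inequality itself (Lemma 3) and the choice of the common channel (Lemma 1).

## V. Capacity Results

### 1) Optimality of Separable Encoding

**Proposition 2.** Suppose that (6) holds, and that either $c_1=c_2$ or $C_{1R}\ge C_{BC}$. Then
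$$C_\Sigma=R_{TIN}+\min\{C_{MAC},C_{BC}\},$$
and separable coding achieves it.

*Proof:* Appendix D.

Without its third term, (6) is the noisy-interference condition of [7]–[9]. For $\alpha=\beta=a$ and $P_1=P_2=P$, condition (6) reduces to $(1+a)^2(1+a^2P)\le2$. In this range, Proposition 2 closes the gap left in [3].

### 2) Optimality of Non-Separable Encoding

**Proposition 3.** Suppose that (6) fails, and that
$$\eta_{BC}\mathcal C(c_2^2P_R)\ge r^*,\qquad C_{iR}\ge R_i^T+r^*\ \ (i=1,2),\qquad C_{MAC}\ge C^*+C_{BC}. \tag{11}$$

(i) If $c_1=c_2$, then $C_\Sigma=C^*+C_{BC}$.

(ii) If $c_1>c_2$ and also $C_{1R}\ge R_1^T+C_{BC}$, then $C^*+C_{BC}-\varepsilon_R\le C_\Sigma\le C^*+C_{BC}$, where
$$\varepsilon_R=-\frac{\eta_{BC}}2\ln\Big(1-\frac{(e^{2r^*/\eta_{BC}}-1)(c_1^2/c_2^2-1)}{1+c_1^2P_R}\Big). \tag{12}$$

*Proof:* Appendix D.

Conditions (11) ensure that the BC can carry the description of $T$ and that the relay can decode all messages. The loss (12) is $O(1/P_R)$ for fixed gains and bandwidths. For a symmetric IC, (7) becomes
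$$C^*=\mathcal C(P+a^2P)+\ln\frac{2+(1+a)^2P}{2+2a(1+a)P}. \tag{13}$$

Proposition 3 leaves open whether some code for the IC alone could reach $C^*$, in which case separable coding would also be optimal. The next result excludes this.

**Proposition 4 (Separability criterion).** If (6) fails, then $C_{IC}<C^*$. Moreover, suppose that $c_1=c_2$, that $C_{1R},C_{2R}>0$, and that $0<C_{BC}<C_{MAC}$. Then separable coding achieves the sum-capacity if and only if (6) holds.

*Proof:* Appendix E.

The criterion applies however small the relay capacities are. It shows that the bottleneck principle for orthogonal relay links [2, Prop. 3] does not extend to a broadcasting relay, even under noisy interference.

Table I gives numerical examples. Its last column is the smaller of $\mathcal C(P_1)+R_2^T$ and $\mathcal C(P_2)+R_1^T$. For $c_1=c_2$, this is what the one-sided argument of [1] gives in place of $C^*$.

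**Table I.** Rates in bits, with $P_1=P_2=P$.

| $P$ | $(\alpha,\beta)$ | Noisy interference [7]–[9] | $R_{TIN}$ | $C^*$ | $r^*$ | One-sided bound |
|---|---|---|---|---|---|---|
| 10 | (0.15, 0.15) | yes | 3.196 | 3.196 | 0 | 3.328 |
| 10 | (0.28, 0.28) | yes | 2.724 | 2.783 | 0.417 | 3.092 |
| 10 | (0.1, 0.5) | yes | 2.641 | 2.655 | 0.267 | 2.703 |
| 10 | (0.5, 0.5) | no | 1.948 | 2.405 | 1.210 | 2.703 |
| 10 | (0.9, 0.5) | no | 1.509 | 2.228 | 1.661 | 2.265 |
| 1000 | (0.075, 0.075) | yes | 7.247 | 7.814 | 1.363 | 8.607 |

The third and fifth rows are the two weak ICs examined numerically in [1]. In the last row TIN is optimal without the relay. Yet, under the conditions of Proposition 3(i), every separable scheme loses more than half a bit.

## VI. Variable Bandwidth Allocation

Now let the split of $\eta=\eta_{MAC}+\eta_{BC}$ be optimized. Put $\mu_1=\mathcal C(b_1^2P_{1R}+b_2^2P_{2R})$ and $\mu_2=\mathcal C(c_1^2P_R)$, both assumed positive. If (6) holds and $c_1=c_2$, Proposition 2 applies to every split. The best split equalizes the two phases, so
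$$C_\Sigma=R_{TIN}+\frac{\eta\mu_1\mu_2}{\mu_1+\mu_2}.$$
If (6) fails, the same expression with $C^*$ in place of $R_{TIN}$ is an upper bound by Proposition 1. We do not claim that it is tight, since the equalizing split violates (11).

## VII. Concluding Remarks

For cross gains in $[0,1)$, a sufficiently strong out-of-band relay with equal outgoing gains yields a network whose sum-capacity has a closed form. In the bottleneck regime of Proposition 4, the single term $\alpha\beta\sigma_1\sigma_2$ distinguishes separability from classical noisy interference. When (6) fails, we have not determined the exact sum-capacity outside (11) or for $c_1\ne c_2$. Cross gains of opposite signs are also not covered.

## Appendix

### A. Gaussian Computations

Let
$$\mathbf P=\operatorname{diag}(P_1,P_2),\quad h_1=(1,\alpha)^T,\quad h_2=(\beta,1)^T,\quad \kappa=1-\alpha\beta.$$
Let $v=(v_1,v_2)^T$ be as in (9), and let $u=(|v_2|,v_1)^T$, so that $u^Tv=0$.

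For now take $X\sim\mathcal N(0,\mathbf P)$ and $T=v^TX$. We have $h_1^T\mathbf Pv=\kappa\sigma_1$ and $h_2^T\mathbf Pv=-\kappa\sigma_2$. Hence
$$q:=\operatorname{Var}(T|Y_1)=\operatorname{Var}(T|Y_2)=v^T\mathbf Pv-\kappa^2,$$
and the vectors $\omega_i=\operatorname{Cov}(X,T|Y_i)$ are
$$\omega_1=\mathbf P\Big(v-\frac{\kappa h_1}{\sigma_1}\Big)=\frac1{\sigma_1}\binom{1+\alpha m}{-(m+\beta)},\qquad \omega_2=\mathbf P\Big(v+\frac{\kappa h_2}{\sigma_2}\Big)=\frac1{\sigma_2}\binom{m+\alpha}{-(1+\beta m)}. \tag{14}$$
Define
$$x_1=\operatorname{Var}(T|X_2,Y_2)=\frac{v_1^2P_1}{1+\beta^2P_1},\qquad x_2=\operatorname{Var}(T|X_1,Y_1)=\frac{v_2^2P_2}{1+\alpha^2P_2}.$$
The identity $q-x_2=\operatorname{Cov}(X_1,T|Y_1)^2/\operatorname{Var}(X_1|Y_1)$ and its counterpart give
$$q-x_2=\frac{(1+\alpha m)^2}{P_1(1+\alpha^2P_2)},\qquad q-x_1=\frac{(1+\beta m)^2}{P_2(1+\beta^2P_1)}.$$

For $\tau\ge0$ and $z=1+\tau q$, let
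$$G(\tau)=\mathcal C(\tau q)-\mathcal C(\tau x_1)-\mathcal C(\tau x_2)=\frac12\ln\frac{zq^2}{(q-x_1+zx_1)(q-x_2+zx_2)}.$$
Its derivative has the sign of $(q-x_1)(q-x_2)-z^2x_1x_2$. This is the sign of $z_0-z$, where
$$z_0=\frac{(1+\alpha m)(1+\beta m)}{P_1P_2v_1|v_2|}=\frac{(1+\alpha m)(1+\beta m)}{\alpha+\beta+(1+\alpha\beta)m}.$$
The numerator minus the denominator equals $(m-1)(\alpha+\beta+\alpha\beta m-1)$, and $m>1$.

**From now on, $\tau$ is the maximizer of $G$.** Thus $z=\max\{1,z_0\}$, and $\tau=0$ exactly when (6) holds. Also $G'(\tau)\le0$ and $\tau G'(\tau)=0$. We claim that
$$\mathcal C(\tau q)=r^*,\qquad R_{TIN}+G(\tau)=C^*. \tag{15}$$
Only the second identity for $\tau>0$ needs checking. With $d=v_1(1+\alpha m)+|v_2|(1+\beta m)$,
$$q-x_2+z_0x_2=\frac{(1+\alpha m)d}{P_1v_1(1+\alpha^2P_2)},\qquad q-x_1+z_0x_1=\frac{(1+\beta m)d}{P_2|v_2|(1+\beta^2P_1)}.$$
So $R_{TIN}+G(\tau)=\ln(\sigma_1\sigma_2q/d)$. From $q=v^T\omega_1=v^T\omega_2$ and (14),
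$$\big[(1-\alpha)(1+\beta m)\sigma_1+(1-\beta)(1+\alpha m)\sigma_2\big]q=\kappa(1+m)d,$$
which gives (7).

Next define
$$L=\mathbf P^{-1}+\tau vv^T,\quad E_i=(L+h_ih_i^T)^{-1},\quad f_1=\frac1{L_{11}+\beta^2},\quad f_2=\frac1{L_{22}+\alpha^2},$$
and $F_1=\operatorname{diag}(0,f_2)$, $F_2=\operatorname{diag}(f_1,0)$. For an input $\mathcal N(0,L^{-1})$, the matrices $E_i$ and $F_i$ are the error covariances given $Y_i$ and given $(X_i,Y_i)$. In particular, $F_i\preceq E_i\preceq L^{-1}$.

The Sherman–Morrison formula gives $E_iv=\omega_i/z$. Also $f_iv_i^2=x_i/(1+\tau x_i)$. Therefore
$$v^T(E_i-F_1-F_2)v=2G'(\tau). \tag{16}$$
Let $\Delta_1=\operatorname{diag}(\delta_1,\delta_2')$ and $\Delta_2=\operatorname{diag}(\delta_1',\delta_2)$ be the diagonal matrices with $\Delta_iv=E_iv$. The common channel mentioned in Sec. IV has error covariance $\Delta=\operatorname{diag}(\delta_1,\delta_2)$.

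**Lemma 1.**

(a) We have $\Delta\succ0$ and $p:=v^T\Delta v<q/z$. There is a diagonal $J_0\succ0$ such that $E_0:=(L+J_0)^{-1}=\Delta+\gamma_0uu^T$ with $\gamma_0\ge0$. In particular, $\Delta\prec L^{-1}$.

(b) For $i=1,2$, we have $\delta_i\le f_i$ and $\Delta_i-E_i=\gamma_iuu^T$ with $\gamma_i\ge0$.

(c) There are $\lambda_1,\lambda_2\ge0$ with sum 1 such that $\lambda_1\Delta_1+\lambda_2\Delta_2\preceq F_1+F_2$.

(d) If $\tau>0$, then $\gamma_1$, $f_2-\delta_2$ and $\lambda_1$ are positive.

*Proof.* (a) The two forms in (14) give $0<\delta_i<P_i/z\le\delta_i'$. Hence $p<v^T\Delta_1v=q/z$, and $1-\tau p\ge1/z$. It follows that
$$J_0=(1-\tau p)\Delta^{-1}-\mathbf P^{-1}\succ0.$$
Now $E_0^{-1}=\Delta^{-1}-\tau(p\Delta^{-1}-vv^T)$. The bracket is positive semidefinite by Cauchy–Schwarz, and it annihilates $\Delta v$. Thus $E_0\succeq\Delta$ and $E_0v=\Delta v$. A symmetric $2\times2$ matrix that annihilates $v$ is a multiple of $uu^T$.

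(b) Let $s=-L_{12}=\tau v_1|v_2|$ and $k=[E_1]_{11}>0$. Block inversion gives
$$E_1=F_1+kww^T,\qquad w=(1,-(\alpha-s)f_2)^T. \tag{17}$$
By (16), $2G'(\tau)=k(w^Tv)^2-f_1v_1^2$. These identities hold for every value of the parameter $\tau\ge0$. At the value for which $s=\alpha$, they give
$$2G'=v_1^2\Big(\frac1{L_{11}+1}-\frac1{L_{11}+\beta^2}\Big)<0.$$
Since $G'$ has the sign of $z_0-z$, the maximizer satisfies $s\le\alpha$, strictly if $\tau>0$.

Therefore $w^Tv\ge v_1$. Using $\delta_1v_1=kw^Tv$ and $G'(\tau)\le0$,
$$\delta_1v_1^2\le k(w^Tv)^2\le f_1v_1^2.$$
The matrix $\Delta_1-E_1$ annihilates $v$ and has off-diagonal entry $k(\alpha-s)f_2\ge0$, so $\gamma_1\ge0$. If $\tau>0$, we get $\delta_1<f_1$ and $\gamma_1>0$. The case $i=2$ is symmetric.

(c) If $\delta_1'\le f_1$, take $\lambda_2=1$. Otherwise choose the weights so that $\lambda_1\delta_1+\lambda_2\delta_1'=f_1$. The inequality for the second diagonal entry then follows from (16) and $G'(\tau)\le0$.

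(d) The first two claims were shown in (b). If $\tau>0$, then $G'(\tau)=0$, and (16) forces equality in (c). Hence $\lambda_1(\delta_2'-\delta_2)=f_2-\delta_2>0$. $\square$

### B. An Extremal Inequality

From here on, $X$ is a $2\times n$ random matrix with rows $X_1,X_2$. It takes finitely many values, and $K=\mathbb E[XX^T]\preceq n\mathbf P$. Let $V$ be any random variable. All channel noises are independent of $(X,V)$.

For a $2\times2$ matrix $J\succeq0$, let $Y_J=JX+J^{1/2}Z$, where $Z$ is standard Gaussian. Define
$$\mathcal I(J)=I(X;Y_J|V),\qquad \hat X_J=\mathbb E[X|Y_J,V],\qquad M(J)=\mathbb E[(X-\hat X_J)(X-\hat X_J)^T].$$
The function $\mathcal I$ is continuous and nondecreasing. For $J\succ0$, the vector I-MMSE identity [12], averaged over $V$, states that $d\mathcal I=\frac12\operatorname{tr}(M(J)\,dJ)$.

For $0\prec E\preceq L^{-1}$ and $J=E^{-1}-L$, put
$$\varphi(E)=\mathcal I(J)+\frac n2\ln\det E,\qquad Q(E)=nE^{-1}-E^{-1}M(J)E^{-1}.$$
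For $E\prec L^{-1}$ we then have
$$d\varphi=\tfrac12\operatorname{tr}(Q(E)\,dE). \tag{18}$$

The next lemma is a form of the single-crossing property of the MMSE (cf. [13]). Its proof is the martingale argument familiar from Föllmer's drift [16].

**Lemma 2.** If $0\prec E'\preceq E\preceq L^{-1}$, then
$$Q(E')\succeq Q(E)\succeq Q_0:=n(L-L\mathbf PL)=-n\tau(1+\tau v^T\mathbf Pv)\,vv^T.$$

*Proof.* Let $J'=E'^{-1}-L\succeq J$. Realize $Y_{J'}$ as $Y_J+\tilde Y_{J'-J}$, with independent noises in the two terms. This sum is a sufficient statistic for $X$ given the two terms.

Set $\Xi=E^{-1}\hat X_J-Y_J$, and define $\Xi'$ in the same way from $E'$. Then
$$\mathbb E[\Xi'|Y_J,V]=(L+J')\hat X_J-Y_J-(J'-J)\hat X_J=\Xi.$$
Moreover, $\Xi$ is the conditional mean of $LX-J^{1/2}Z$, with error $E^{-1}(X-\hat X_J)$. Hence
$$\mathbb E[\Xi\Xi^T]=Q(E)+LKL-nL,$$
which gives $Q(E)\succeq Q_0$. Also,
$$\mathbb E[\Xi\hat X_J^T]=E^{-1}(K-M(J))-JK=Q(E)E+LK-n\mathbf I.$$
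Orthogonality of martingale increments now yields
$$\begin{aligned}\mathbb E[(\Xi'-\Xi)(\Xi'-\Xi)^T]&=Q(E')-Q(E),\\ \mathbb E[(\Xi'-\Xi)(\hat X_{J'}-\hat X_J)^T]&=Q(E')E'-Q(E)E.\end{aligned} \tag{19}$$
The first line completes the proof. $\square$

For $0<t\le1$, define the paths
$$E_i(t)=(1-t)E_i+t\Delta,\qquad F_i(t)=(1-t)F_i+t\Delta\qquad(i=1,2).$$
They satisfy $0\prec t\Delta\preceq F_i(t)\preceq E_i(t)\prec L^{-1}$. Let
$$\rho(t)=(f_2-\delta_2)\big[Q(F_1(t))-Q(E_1(t))\big]_{22}+\lambda_1\gamma_1\,u^TQ(E_1(t))u. \tag{20}$$
Both terms are nonnegative by Lemmas 1 and 2, since $Q_0u=0$.

**Lemma 3.** With $Y_1,Y_2$ given by (1), the quantity
$$\Phi=H(X|V)-\sum_{i=1}^2I(X;X_i,Y_i|V)+\sum_{i=1}^2\lambda_iI(X;Y_i|V)$$
satisfies
$$\Phi\le\Phi^*-\frac12\int_0^1\rho(t)\,dt,\qquad\text{where}\quad\Phi^*=\frac n2\Big(\ln(f_1f_2)-\sum_{i=1}^2\lambda_i\ln\det E_i\Big).$$

*Proof.* Let
$$\Psi(t)=\varphi(t\Delta)-\sum_i\varphi(F_i(t))+\sum_i\lambda_i\varphi(E_i(t)),$$
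so that $\Psi(1)=0$. Put
$$A=Q(t\Delta)-Q_0,\qquad B_i=Q(F_i(t))-Q_0,\qquad N_i=Q(E_i(t))-Q_0.$$
Lemma 2 gives $A\succeq B_i\succeq N_i\succeq0$.

Differentiate $\Psi$ using (18). The contribution of $Q_0$ to $2\Psi'$ is $\operatorname{tr}[Q_0(F_1+F_2-\sum_i\lambda_iE_i)]$. By (16), this is a multiple of $\tau G'(\tau)=0$. Hence
$$2\Psi'=\operatorname{tr}(A\Delta)-\sum_i\operatorname{tr}[B_i(\Delta-F_i)]+\sum_i\lambda_i\operatorname{tr}[N_i(\Delta-E_i)].$$
Substituting $E_i=\Delta_i-\gamma_iuu^T$ and regrouping,
$$\begin{aligned}2\Psi'={}&\delta_1[A-B_1]_{11}+\delta_2[A-B_2]_{22}\\&+(f_2-\delta_2)[B_1-N_1]_{22}+(f_1-\delta_1)[B_2-N_2]_{11}\\&+(f_2-\lambda_1\delta_2'-\lambda_2\delta_2)[N_1]_{22}+(f_1-\lambda_1\delta_1-\lambda_2\delta_1')[N_2]_{11}\\&+\lambda_1\gamma_1u^TN_1u+\lambda_2\gamma_2u^TN_2u.\end{aligned}$$
Every term is nonnegative by Lemma 1, and two of them add up to $\rho(t)$. Thus $\Psi(t)\le-\frac12\int_t^1\rho$.

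Now let $t\to0$.

- The determinant terms in $\Psi$ tend to $-\Phi^*$.
- Since $X$ takes finitely many values, $\mathcal I((t\Delta)^{-1}-L)\to H(X|V)$.
- By continuity, $\mathcal I(E_i(t)^{-1}-L)\to I(X;Y_i|V)$.
- The matrix $F_1(t)^{-1}-L$ has constant off-diagonal entry, and its $(2,2)$ entry tends to $\alpha^2$. For any $\epsilon>0$ and small $t$, it is therefore at most $\operatorname{diag}(j_t,\alpha^2+\epsilon)$ for some finite $j_t$. Revealing $X_1$ gives $\mathcal I(F_1(t)^{-1}-L)\le I(X;X_1,Y_1|V)+\epsilon nP_2/2$. The same argument applies to $F_2(t)$.

So $\liminf_{t\to0}\Psi(t)\ge\Phi-\Phi^*$, and the lemma follows. $\square$

### C. Proof of Proposition 1

Take any code, and let $W=(W_1,W_2)$. Subtracting the means of the IC codewords changes no mutual information. By independence, we may then assume $\mathbb E[XX^T]\preceq n\mathbf P$. Let $V$ be any variable such that $(W,V)$ is independent of the IC noises.

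Put $U_1=\beta X_1+Z_2$, $U_2=\alpha X_2+Z_1$ and $U=(U_1,U_2)$. The chain rule gives
$$\begin{aligned}I(W_1;Y_1,V)&=I(W_1;V)+I(X;Y_1|V)-I(X_2;U_2|W_1,V),\\ I(W;V|Y_1)&=I(W;V)+I(X;Y_1|V)-I(X;Y_1),\end{aligned}$$
and likewise with the indices exchanged. Since the messages are independent, $I(W;V)-I(W_1;V)-I(W_2;V)=I(W_1;W_2|V)$. Therefore
$$\begin{aligned}&\sum_iI(W_i;Y_i,V)-\lambda_2I(W;V|Y_1)-\lambda_1I(W;V|Y_2)\\&\qquad=\lambda_2I(X;Y_1)+\lambda_1I(X;Y_2)+\sum_i\lambda_iI(X;Y_i|V)-\Theta(W_1,W_2),\end{aligned} \tag{21}$$
where
$$\Theta(W_1,W_2)=I(X_2;U_2|W_1,V)+I(X_1;U_1|W_2,V)+I(W_1;W_2|V).$$

The first two terms of $\Theta$ equal $I(W_2;U|W_1,V)$ and $I(W_1;U|W_2,V)$. Hence
$$\Theta(W_1,W_2)=I(X;U|V)+I(W_1;W_2|U,V).$$
The same identity holds with $X_i$ in place of $W_i$. As $X_i$ is a function of $W_i$,
$$\Theta(W_1,W_2)\ge\Theta(X_1,X_2)=\sum_iI(X;X_i,Y_i|V)-H(X|V).$$
So (21) is at most $n(\lambda_2\ln\sigma_1+\lambda_1\ln\sigma_2)+\Phi$. Furthermore,
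$$\det E_i=\frac{P_1P_2}{z\sigma_i^2},\qquad f_1f_2=\frac{P_1P_2}{(1+\beta^2P_1)(1+\alpha^2P_2)(1+\tau x_1)(1+\tau x_2)}.$$
Lemma 3 and (15) now give
$$\sum_iI(W_i;Y_i,V)\le nC^*+\lambda_2I(W;V|Y_1)+\lambda_1I(W;V|Y_2)-\frac12\int_0^1\rho(t)\,dt. \tag{22}$$

*MAC bound.* Take $V=Y_R$. Each $Y_{Ri}$ is a degraded version of $V$, and $I(W;V|Y_i)\le I(W;V)\le nC_{MAC}$. Fano's inequality and (22) give $C_\Sigma\le C^*+C_{MAC}$.

*BC bound.* The error probability at each destination depends only on its marginal channel, so we may assume $X_R\to Y_{R1}\to Y_{R2}$. Take $V=Y_{R2}$ and $\ell=I(W;Y_{R1}|Y_1,V)$. By Fano's inequality,
$$n(R_1+R_2)\le\sum_iI(W_i;Y_i,V)+\ell+o(n).$$
For $i=1,2$,
$$\ell+I(W;V|Y_i)\le I(X_R;Y_{R1}|V)+I(X_R;V)=I(X_R;Y_{R1})\le nC_{BC}.$$
With (22), this gives $C_\Sigma\le C^*+C_{BC}$. $\square$

### D. Proof of Propositions 2 and 3

Both converses follow from Proposition 1.

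For Proposition 2, use TIN on the IC and decode-and-forward on the OBRC. If $c_1=c_2$, the OBRC supports the sum-rate $\min\{C_{MAC},C_{BC}\}$. If $C_{1R}\ge C_{BC}$, user 1 alone attains this rate.

For Proposition 3, use the strategy of Sec. III with the test channel $\hat T=\sqrt\tau\,T+Z_0$, where $Z_0$ is independent standard Gaussian noise. Averaged over the random codebooks, the IC inputs and outputs are i.i.d. Gaussian. The standard compress-and-forward analysis [17, Chs. 11 and 16] therefore applies at each destination.

Specifically, $D_i$ recovers the relay's quantization codeword from $Y_i$ and a bin index of any rate above
$$I(T;\hat T|Y_i)=\mathcal C(\tau q)=r^*.$$
One quantizer and one bin index thus serve both destinations. The IC codeword of any wrong message is independent of $Y_i$ and of the quantization codeword. So $W_{ip}$ can be decoded at all rates below $R_{ip}=I(X_i;Y_i,\hat T)$, where
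$$R_{1p}=R_1^T+r^*-\mathcal C(\tau x_2),\qquad R_{2p}=R_2^T+r^*-\mathcal C(\tau x_1).$$
By (15), $R_{1p}+R_{2p}=C^*+r^*$.

(i) Both destinations can decode a common stream of rate $C_{BC}$. This leaves $C_{BC}-r^*$ for $(W_{1R},W_{2R})$. By (11), the pair $(R_{1p},R_{2p})$ lies in the MAC capacity region. Every point of that region is dominated by one with sum $C_{MAC}\ge C^*+C_{BC}$. Hence the extra rate can be split between the sources so that the relay decodes everything. The sum-rate is $C^*+C_{BC}$.

(ii) The relay uses superposition coding. The bin index is the common layer, and $W_{1R}$ is a private layer of power $\xi P_R$, where
$$1+c_2^2\xi P_R=(1+c_2^2P_R)e^{-2r^*/\eta_{BC}}.$$
The common layer has rate $r^*$. The private layer has rate $\eta_{BC}\mathcal C(c_1^2\xi P_R)=C_{BC}-r^*-\varepsilon_R$. The total rate of source 1 is at most $R_1^T+C_{BC}$, so all MAC constraints hold. $\square$

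### E. Proof of Proposition 4

Suppose that (6) fails, so that $\tau>0$, and assume for contradiction that $C_{IC}\ge C^*$. Apply (22) with constant $V$ to a sequence of IC codes approaching $C_{IC}$. This gives $\int_0^1\rho=o(n)$. Along a subsequence, $\rho(t)=o(n)$ for almost every $t\in(0,1)$. Call these values of $t$ *good*.

Since $0\preceq M\preceq n\mathbf P$, we have $Q(E)=O(n)$ uniformly on compact sets of positive definite $E$. This justifies dominated convergence below.

*Step 1: $\varphi(\Delta)=\varphi(E_1)+o(n)$.* Fix a good $t$, and write $Q=Q(E_1(t))$ and $Q'=Q(F_1(t))$. By (20) and Lemma 1(d),
$$u^TQu=o(n),\qquad [Q'-Q]_{22}=o(n).$$
The matrices $Q-Q_0$ and $Q'-Q$ are positive semidefinite and $O(n)$. Hence $Qu=o(n)$, and the second row of $Q'-Q$ is $o(n)$.

By (19) and Cauchy–Schwarz, the second row of $Q'F_1(t)-QE_1(t)$ is also $o(n)$. So is, therefore, the second row of $Q(E_1(t)-F_1(t))$. By (17), this means $[Qw]_2=o(n)$.

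Since $Qu=o(n)$, we can write $Q=\theta_nvv^T+o(n)$. As $v_2\ne0$ and $v^Tw>0$, we get $\theta_n=o(n)$. Thus $Q(E_1(t))=o(n)$ for every good $t$, and integrating (18) proves the step.

*Step 2: $\varphi(E_0)=\varphi(\Delta)+o(n)$.* If $\Delta\prec E\preceq L^{-1}$, then $E\succeq E_1(t)$ for some good $t$ near 1. Lemma 2 gives
$$0\le u^TQ(E)u\le u^TQ(E_1(t))u=o(n). \tag{23}$$
For small $\epsilon>0$, integrate (18) along the segment from $\Delta+\epsilon\mathbf I$ to $E_0+\epsilon\mathbf I$. Its direction is $uu^T$ by Lemma 1(a), so $\varphi$ changes by $o(n)$. Removing the shifts costs $O(\epsilon n)$, and $\epsilon$ is arbitrary.

*Step 3: independence of the inputs.* For $0<\theta<1$, let
$$E=(L+\theta J_0)^{-1}\succ\Delta,\qquad \Sigma=(\mathbf P^{-1}+\theta J_0)^{-1}.$$
The vector $y=E^{-1}u=\Sigma^{-1}u$ has nonzero entries, and
$$u^TQ(E)u=y^T\big(n\Sigma-M(\theta J_0)\big)y.$$
The matrix $n\Sigma-M(\theta J_0)$ is diagonal, because $J_0$ is diagonal and the codewords are independent. Its entries are nonnegative, by comparison with linear estimation. So (23) implies $M(\theta J_0)=n\Sigma+o(n)$. Integrating over $\theta$,
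$$\mathcal I(J_0)=\frac n2\ln\det(\mathbf I+\mathbf PJ_0)+o(n).$$

For every $J=E^{-1}-L\succeq0$, we have the Gaussian bound $\mathcal I(J)\le\frac n2\ln\det(\mathbf I+\mathbf PJ)$ and the identity
$$\det(\mathbf I+\mathbf PJ)\det E=P_1P_2(1-\tau v^TEv).$$
Since $v^TE_0v=p$ and $v^TE_1v=q/z$,
$$\varphi(E_0)-\varphi(E_1)\ge\frac n2\ln\frac{1-\tau p}{1-\tau q/z}-o(n).$$
The logarithm is positive because $\tau>0$ and $p<q/z$. This contradicts Steps 1 and 2, so $C_{IC}<C^*$.

*The criterion.* If (6) holds, apply Proposition 2. If it fails, choose $\epsilon\in(0,1)$ so small that
$$\epsilon r^*\le C_{BC},\qquad \epsilon R_{ip}\le C_{iR}\ \ (i=1,2),\qquad \epsilon C^*+C_{BC}\le C_{MAC}.$$
Use the scheme of Appendix D on a fraction $\epsilon$ of the IC uses, together with the whole OBRC. On the remaining IC uses, take codes approaching $C_{IC}$. The sum-rate is
$$\epsilon C^*+(1-\epsilon)C_{IC}+C_{BC}>C_{IC}+C_{BC},$$
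which exceeds that of every separable scheme. $\square$
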